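# A Variance-Adaptive PMW Mechanism Whose Privacy Cost Is Set by Local Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Multiplicative Weights (PMW) answers adaptive linear queries over a universe $\mathcal X$ at a privacy cost proportional to $\sqrt{\log|\mathcal X|}$, however small the protected change to a record may be. This paper shows that the cost can be made local. Let each pair of records have its own budget $\varepsilon(x,y)$, and let $N(x,y)$ count the records that must be at least as hard to distinguish from $x$ as $y$ is. We present PMW-Local, which replaces the factor $\sqrt{\log|\mathcal X|}/\varepsilon$ in the sample size of PMW by the largest value of $\sqrt{\log(N(x,y)/\delta)}/\varepsilon(x,y)$. The overhead is polynomial in $\log\log|\mathcal X|$ and $\log(1/\alpha)$. The queries are arbitrary and adaptive, the running time is polynomial in $|\mathcal X|$, and a query with standard deviation $\sigma$ on the data is answered within $\alpha\sigma+2\alpha^2$. The main tool is a multiplicative update of Markov jump rates, which gives a separate energy bound for every pair of records. A lower bound matches the sample size, up to the overhead, for every budget assignment whose critical neighborhood is in the high-dimensional regime.

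## I. Introduction

A hospital that answers statistical queries holds long patient records, and it may wish to guard some changes more strictly than others. It might accept a moderate privacy budget for the replacement of a whole history, but require a much smaller one for a changed diagnosis or a shift of all dates. Its analysts choose their queries adaptively, and a query may involve every field.

Under ordinary differential privacy (DP), PMW [2] answers $k$ such queries to error $\alpha$ from

$$
n=O\!\left(\frac{\sqrt{\log|\mathcal X|}}{\varepsilon}\cdot\frac{\sqrt{\log(1/\delta)}\,\log k}{\alpha^2}\right)
$$

records. Its analysis uses two global quantities, the range of a query and the entropy $\log|\mathcal X|$. Benstaali, Louafi, and Bessah [1] localize the first. They choose the step from the variance $v_t$ of the query under the current hypothesis, and bound the total energy $\sum e_t^2/(v_t+e_t)$ of the corrected errors $e_t$. Their noise still grows with $\log|\mathcal X|$, because every update is charged in full to every substitution of a record.

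We ask whether the second quantity can be localized too. *Is there an energy bound for each pair of records that depends only on how many records lie equally close?*

Counting updates cannot give such a bound. Learning one unknown $d$-bit record can take order $d$ corrections, and a single parity query separates every two records that differ in one bit. We therefore smooth each query before it touches the database, and learn the smoothing together with the hypothesis.

Our contributions are the following.

1. We construct PMW-Local and prove a pairwise energy bound. The total charge to a substitution $x\to y$ is controlled by the number of bits needed to describe each record given the other (Proposition 2 and Theorem 1).
2. We prove a Bernstein-type error bound, with a public error bar, for every answer (Theorem 2).
3. We give a sufficient database size for every assignment of budgets (Theorem 3). When the protected pairs form a graph, its maximum degree takes the place of $|\mathcal X|$.
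4. We give a nearly matching lower bound that applies to each assignment individually (Theorem 4).

Section II reviews earlier work. Sections III and IV fix the notation and the problem, and Section V describes the mechanism. Sections VI and VII analyze privacy and accuracy, and Section VIII explains the design. Section IX bounds the database size from both sides. Sections X and XI discuss the results and conclude.

## II. Related Work

### A. Multiplicative weights and variance-sensitive accuracy

The sample size of PMW is optimal for worst-case queries under ordinary DP [3], [4]. Feldman and Steinke [5] answer adaptive queries with error scaled to the standard deviation. Their sample size grows as $\alpha^{-3}\sqrt{\log|\mathcal X|}$, and their guarantee extends to the population. PREM [6] obtains relative error for a workload known in advance, with an additive term proportional to $\sqrt{\log|\mathcal X|}$. From [1] we take the Bernstein analysis of one step and the idea of choosing that step from the public variance.

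### B. Non-uniform privacy budgets

Budgets that depend on the substituted records appear in metric privacy [7], Blowfish privacy [8], and partial DP [9]. The linear-query mechanisms of [9], [10] gain when the queries vary little across protected pairs. For example, the per-attribute version of multiplicative weights in [9] exploits queries on disjoint sets of attributes. It is offline, uses concentrated DP, and bounds an averaged error. A maximum-error bound is left open there.

### C. Individual charging, layers, and smoothing

Charging only the positive tests that a record affects is due to Kaplan, Mansour, and Stemmer [11], and was developed by Cohen and Lyu [12]. Feldman and Zrnic [13] study individual accounting with squared charges.

The closest architecture to ours is that of Nikolov and Tang [14]. They combine adaptively sized charges with layers of geometrically decreasing dimension, and compete with the best factorization mechanism up to a factor $\operatorname{polylog}|\mathcal X|$. Our Lemma 1 is a variant of these accounting results.

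Alternating Laplacian solves with multiplicative reweighting of edges is familiar from flow algorithms [15] and offline Lipschitz smoothing [16]. Our update acts online on directed rates, and we control it at each vertex separately.

### D. Synthesis of existing approaches

For arbitrary adaptive queries and general budgets, the best earlier bound known to us comes from running PMW with the smallest budget. Table I summarizes the comparison.

**Table I. Guarantees of representative mechanisms.**

| Approach | Adaptive queries | Variance-scaled or relative error | Lower cost for local changes |
|---|---|---|---|
| PMW [2], PMW-Bernstein [1] | yes | no | no |
| Feldman–Steinke [5] | yes | yes | no |
| PREM [6] | no | yes | no |
| Per-attribute release [9] | no | no | for structured queries |
| **PMW-Local** | yes | yes | for all queries |

## III. Preliminaries and Notations

Logarithms are natural unless a base is shown. A database $D\in\mathcal X^n$ has empirical distribution $p$, and $\langle f,p\rangle=\sum_x f(x)p(x)$. Throughout, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$.

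**Definition 1 (Privacy profile).** A *profile* is a symmetric function with $\varepsilon(x,x)=0$ and $\varepsilon(x,y)\in(0,1]\cup\{\infty\}$ for $x\ne y$. A pair $x\neq y$ is *protected* if its budget is finite. A mechanism is *$\delta$-private for the profile* if

$$
\Pr[\mathcal M(D)\in E]\le e^{\varepsilon(x,y)}\Pr[\mathcal M(D')\in E]+\delta \tag{1}
$$

for every analyst, every set $E$ of transcripts, every protected pair, and all $D,D'$ that differ by replacing one record $x$ with $y$.

We assume that some pair is protected. No triangle inequality is required.

**Definition 2 (Local complexity).** Put

$$
N(x,y)=\big|\{z:\varepsilon(x,z)\le\varepsilon(x,y)\}\big|,
\qquad
\Gamma=\max_{(x,y)\text{ protected}}\frac{\sqrt{\log(N(x,y)/\delta)}}{\varepsilon(x,y)}.
$$

Ordinary $(\varepsilon,\delta)$-DP is the constant profile, for which $\Gamma=\sqrt{\log(|\mathcal X|/\delta)}/\varepsilon$.

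**Definition 3 (Smoothing).** Given rates $r(x,y)>0$ for $x\ne y$ and a function $F:\mathcal X\to\mathbb R$, let $SF$ be the solution $U$ of

$$
U(x)-F(x)=\sum_{y\ne x}r(x,y)\big(U(y)-U(x)\big),\qquad x\in\mathcal X. \tag{2}
$$

The *exit rate* at $x$ is $R(x)=\sum_{y\ne x}r(x,y)$.

**Proposition 1 (Maximum principle).** *System (2) has a unique solution, and $S$ is a stochastic matrix.*

*Proof.* At a maximizer of a solution $U$, the right side of (2) is nonpositive, so $\max U\le\max F$. Likewise $\min U\ge\min F$. Taking $F=0$ shows that the linear system is nonsingular. The same two inequalities show that $S$ preserves nonnegativity and constants. ∎

The matrix $S$ runs the Markov chain with rates $r$ for an exponential time of mean one.

## IV. Problem Statement

In round $t\le k$, the analyst chooses $q_t:\mathcal X\to[0,1]$ after seeing all earlier outputs. Write $a_t=\langle q_t,p\rangle$ and $\sigma_t^2=\operatorname{Var}_p(q_t)$. The mechanism returns an answer $\mu_t$ and an error bar $\bar e_t$. Fix $\alpha,\beta\in(0,1/2]$.

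**Definition 4 (Bernstein accuracy).** A mechanism is *$(\alpha,\beta)$-Bernstein accurate* if, for every database and analyst, with probability at least $1-\beta$ it answers all $k$ queries and

$$
|\mu_t-a_t|\le\bar e_t\le\min\{\alpha,\ \alpha\sigma_t+2\alpha^2\}\qquad\text{for all }t.
$$

Given a profile, we seek the smallest $n$ at which this accuracy is compatible with privacy.

## V. Proposed PMW-Local Framework

The mechanism takes a public kernel with $\pi(x,y)>0$ for $x\neq y$ and $\sum_{y\ne x}\pi(x,y)\le1$. The *description length* of a pair is

$$
L(x,y)=\log\frac1{\pi(x,y)}+\log\frac1{\pi(y,x)}.
$$

Section IX chooses $\pi$ from the profile. Let $J$ be the least positive integer such that

$$
2^J\ge\frac{48J(1+\log|\mathcal X|)}{\alpha^2}. \tag{3}
$$

Thus $J=O\big(\log((1+\log|\mathcal X|)/\alpha)\big)$. Set

$$
\tau=\frac{\alpha^2}{12J},\qquad \lambda=\frac1\tau\log\frac{6J(k+2^J)}{\beta}.
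$$

### A. Layered hypothesis

The public state consists of rate systems $r_1,\dots,r_{J-1}$ and a distribution $w$ on $\mathcal X$. Initially $r_i=2^{-J}\pi$ and $w$ is uniform. Let $S_i$ and $R_i$ be the smoothing matrix and exit rates of $r_i$. The hypothesis is the distribution

$$
h=wS_{J-1}\cdots S_1 .
$$

For a query $q$, compute

$$
\mu=\langle q,h\rangle,\quad v=\operatorname{Var}_h(q),\quad \bar e=\alpha\max\{\sqrt v,\alpha\},\quad \eta=\alpha^2/\bar e\le1. \tag{4}
$$

### B. Sparse private screening

The mechanism examines the three functions

$$
f\in\{\,q,\ \ 1-q,\ \ 1-(q-\mu)^2\,\}. \tag{5}
$$

The first two check the answer, and the third checks the variance. For each $f$, define

$$
F_0=e^{\eta f},\qquad F_i=S_iF_{i-1}\ \ (1\le i<J),\qquad F_J\equiv\langle F_{J-1},w\rangle .
$$

All these functions take values in $[1,e]$, and the constant $F_J$ equals $\langle F_0,h\rangle$. The screening statistic at level $j\in\{1,\dots,J\}$ is

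$$
g_j=\sum_{i=1}^j4^{i-j}\log\frac{F_{i-1}}{F_i}. \tag{6}
$$

Its test is *positive* if $\langle g_j,p\rangle+\nu\ge2\tau$, where $\nu$ is fresh logistic noise with $\Pr[\nu\le u]=1/(1+e^{-\lambda u})$. These tests are the only accesses to the database.

### C. Multiplicative update

After a positive test at level $j$, each layer $i\le\min\{j,J-1\}$ is updated by

$$
r_i(x,y)\leftarrow r_i(x,y)\left(1-\theta_i+\theta_i\frac{F_i(y)}{F_i(x)}\right),
\qquad \theta_i=\frac{8^{i-j}}2. \tag{7}
$$

If $j=J$, we also replace $w$ by the distribution proportional to $w\sqrt{F_{J-1}}$. All the $F_i$ are those computed before the update.

**Algorithm 1: PMW-Local**

Initialize the state and set $W=0$. For each query $q_t$:

1. Compute (4) from the current state.
2. Run the $3J$ tests given by (5) and (6) in a fixed order, stopping at the first positive one.
3. If none is positive, release $\mu_t=\mu$ and $\bar e_t=\bar e$, and take the next query.
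4. Otherwise, let $j$ be the level of the positive test. Apply the update and add $2^{-j}$ to $W$. Halt if $W>1/2$, and return to step 1 if not.

Write $\mathcal U$ for the set of updates. In a sum over $\mathcal U$, the letter $j$ denotes the level of the update. Each increment of $W$ is at most $1/2$, so every execution satisfies

$$
\sum_{\mathcal U}2^{-j}\le1,\qquad |\mathcal U|\le2^J. \tag{8}
$$

There are therefore at most $3J(k+2^J)$ tests. Given $p$, the mechanism uses $\operatorname{poly}(|\mathcal X|,k,1/\alpha)$ operations on real numbers.

Both analyses below use one identity. Summing (7) over $y$ and applying (2), we find that an update changes the exit rate by exactly

$$
R_i^{\rm new}(x)-R_i(x)=\theta_i\left(1-\frac{F_{i-1}(x)}{F_i(x)}\right). \tag{9}
$$

## VI. Privacy Analysis

We first bound the influence of a substitution on the positive tests. We then show that the negative tests need no separate budget.

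**Proposition 2 (Pairwise energy bound).** *In every execution and for all $x\ne y$, each screening statistic satisfies $|g_j(y)-g_j(x)|\le2$, and*

$$
\sum_{\mathcal U}\big(g_j(y)-g_j(x)\big)^2\le160\,J\,\big(L(x,y)+3J\big).
$$

*Proof.* For a given test, put $d_i=\log F_i(y)-\log F_i(x)$. Then $|d_i|\le1$ and $d_J=0$. By (6),

$$
g_j(y)-g_j(x)=4^{1-j}d_0+3\sum_{i=1}^{j-1}4^{i-j}d_i-d_j .
$$

The positive coefficients sum to one, which gives the first claim. The coefficient of $d_i$ has absolute value at most $4\cdot4^{i-j}$. By Cauchy–Schwarz,

$$
\big(g_j(y)-g_j(x)\big)^2
\le16\Big(\sum_{i=0}^j2^{i-j}\Big)\Big(\sum_{i=0}^j8^{i-j}d_i^2\Big)
\le32\sum_{i=0}^j8^{i-j}d_i^2. \tag{10}
$$

Fix a layer $1\le i<J$. An update at level $j\ge i$ multiplies the product $r_i(x,y)r_i(y,x)$ by

$$
\begin{aligned}
(1-\theta_i+\theta_ie^{d_i})(1-\theta_i+\theta_ie^{-d_i})
&=1+2\theta_i(1-\theta_i)(\cosh d_i-1)\\
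&\ge1+\theta_id_i^2/2\\
&\ge\exp\big(8^{i-j}d_i^2/5\big).
\end{aligned}
$$

Here we used $\theta_i\le1/2$, and $\log(1+u)\ge4u/5$ for $0\le u\le1/4$.

The product starts at $4^{-J}e^{-L(x,y)}$. By (9), an update raises an exit rate by at most $1/2$. By (8), every rate therefore stays below $2^{-J}+2^{J-1}\le2^J$, so the product never exceeds $4^J$. Taking logarithms gives

$$
\sum_{\mathcal U:\ j\ge i}8^{i-j}d_i^2\le5\big(L(x,y)+4J\log2\big)\le5\big(L(x,y)+3J\big).
$$

For $i=0$, the left side is at most $1$ by (8), so the same bound holds. For $i=J$ it is zero. Summing (10) over the updates proves the result. ∎

**Lemma 1 (Screening with squared charges).** *Fix $\varepsilon_0\in(0,1]$ and consider two laws on bit sequences of bounded length, with a common stopping rule. Given the past, the next bit has log-odds $z$ under the first law and $z+\Delta$ under the second, where $z$ and $\Delta$ may depend on the past. Suppose that along every sequence*

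$$
|\Delta|\le\frac{\varepsilon_0}{8\ell}\ \text{ at each step},\qquad
\sum_{\text{bits equal to }1}\Delta^2\le\frac{\varepsilon_0^2}{12\ell}.
$$

*Then $\Pr_1[E]\le e^{\varepsilon_0}\Pr_2[E]+\delta$ for every event $E$.*

*Proof.* Let $\zeta=2\ell/\varepsilon_0\ge1$. At one step, put $s=e^z/(1+e^z)$ and $u=\zeta\Delta$, so that $|\Delta|\le|u|\le1/4$. The likelihood ratio of the outcome $b$ is $Ae^{-b\Delta}$, where $A=1+s(e^\Delta-1)$. We have

$$
\zeta(e^\Delta-1)\le u+u^2,\qquad e^{-u-3u^2}\le1-u-u^2 .
$$

The first inequality follows from $e^\Delta\le1+\Delta+\Delta^2$. The second follows from $1-c\ge e^{-c-c^2}$ for $|c|\le1/2$, applied to $c=u+u^2$, which has $c^2\le2u^2$. Under the first law, conditionally on the past,

$$
\begin{aligned}
\mathbb E\big[(Ae^{-b\Delta})^\zeta e^{-3bu^2}\big]
&=A^\zeta\big(1+s(e^{-u-3u^2}-1)\big)\\
&\le\exp\Big(s\big[\zeta(e^\Delta-1)+e^{-u-3u^2}-1\big]\Big)\le1 .
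\end{aligned}
$$

The running product of the quantities inside the expectation is thus a supermartingale. Along every sequence, $3\sum bu^2\le3\zeta^2\varepsilon_0^2/(12\ell)=\ell$. Hence the total log-likelihood ratio $\mathcal L$ satisfies $\mathbb E e^{\zeta\mathcal L}\le e^\ell$. Markov's inequality gives $\Pr_1[\mathcal L>\varepsilon_0]\le e^{\ell-2\ell}=\delta$, and the claim follows. ∎

**Theorem 1 (Pairwise privacy).** *Let $x\ne y$ and $\varepsilon_0\in(0,1]$. PMW-Local satisfies (1) with budget $\varepsilon_0$ for the substitution $x\to y$ whenever*

$$
\varepsilon_0\ge\frac{44\lambda}{n}\sqrt{\ell\,\big(J(L(x,y)+3J)+\ell\big)}.
$$

*Proof.* Fix the analyst's randomness. The queries, states, statistics, and outputs are then functions of the preceding test results. A test is positive with log-odds $\lambda(\langle g_j,p\rangle-2\tau)$. The substitution shifts these log-odds by $\Delta=\lambda(g_j(y)-g_j(x))/n$.

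By Proposition 2, $|\Delta|\le2\lambda/n\le\varepsilon_0/(22\ell)$, and

$$
\sum_{\mathcal U}\Delta^2\le\frac{160\lambda^2J(L(x,y)+3J)}{n^2}\le\frac{160\,\varepsilon_0^2}{44^2\,\ell}\le\frac{\varepsilon_0^2}{12\ell}.
$$

Apply Lemma 1 and average over the analyst's randomness. ∎

The mechanism does not depend on $\varepsilon_0$ or $\delta$, so one run has all these guarantees at once.

## VII. Potential Analysis

### A. Potential function

We add the mean exit rates under the data to the usual relative entropy:

$$
\Phi=\sum_{i=1}^{J-1}2^{-i}\langle R_i,p\rangle+2^{-J}\,\mathrm{KL}(p\Vert w)\ \ge0 .
$$

By (3), its initial value is at most $2^{-J}(1+\log|\mathcal X|)\le\tau/4$.

### B. Potential decrease

**Lemma 2 (One-step progress).** *An update at level $j$ decreases $\Phi$ by at least $2^{-j-1}\langle g_j,p\rangle$.*

*Proof.* Put $c_i=\langle\log(F_{i-1}/F_i),p\rangle$, which may have either sign. By (9) and $1-u\le-\log u$, each updated layer changes $\langle R_i,p\rangle$ by at most $-\theta_ic_i$.

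If $j=J$, the relative entropy changes by

$$
\log\big\langle\sqrt{F_{J-1}},w\big\rangle-\tfrac12\langle\log F_{J-1},p\rangle\le-\tfrac12c_J,
$$

because $\langle\sqrt{F_{J-1}},w\rangle\le\sqrt{F_J}$. This has the same form, with $\theta_J=1/2$. The total decrease is therefore at least

$$
\sum_{i=1}^j2^{-i}\theta_ic_i=2^{-j-1}\sum_{i=1}^j4^{i-j}c_i=2^{-j-1}\langle g_j,p\rangle .
$$

∎

### C. Global utility bound

**Theorem 2 (Accuracy).** *For every kernel $\pi$ and every $n$, PMW-Local is $(\alpha,\beta)$-Bernstein accurate.*

*Proof.* Each noise satisfies $\Pr[|\nu|>\tau]\le2e^{-\lambda\tau}$. By the choice of $\lambda$, all noises lie in $[-\tau,\tau]$ with probability at least $1-\beta$. We work on this event.

*The mechanism does not halt early.* Every positive test has $\langle g_j,p\rangle\ge\tau$. Summing Lemma 2 gives $W\tau/2\le\tau/4$ after every update. Hence $W\le1/2$, and all $k$ queries are answered.

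*The error bar is valid.* When an answer is released, all $3J$ tests were negative in the same state. Thus $\langle g_j,p\rangle\le3\tau$ for each $j$ and each $f$ in (5). With $g_0=0$, definition (6) gives $g_j-g_{j-1}/4=\log(F_{j-1}/F_j)$. Summing over $j$,

$$
\eta\langle f,p\rangle-\log\langle e^{\eta f},h\rangle
=\Big\langle g_J+\frac34\sum_{j<J}g_j,\ p\Big\rangle
\le3J\tau=\frac{\alpha^2}4. \tag{11}
$$

Each $f$ takes values in $[0,1]$ and has variance at most $v$ under $h$. For the third function this follows from $(q-\mu)^4\le(q-\mu)^2$. Since $e^u\le1+u+3u^2/4$ for $|u|\le1$,

$$
\log\langle e^{\eta f},h\rangle\le\eta\langle f,h\rangle+\tfrac34\eta^2v .
$$

By (4), $\eta v\le\bar e$ and $\alpha^2/\eta=\bar e$. Combining these facts with (11) gives

$$
\langle f,p\rangle-\langle f,h\rangle\le\frac34\eta v+\frac{\alpha^2}{4\eta}\le\bar e. \tag{12}
$$

The choices $f=q$ and $f=1-q$ yield $|\mu-a_t|\le\bar e$.

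*The error bar is small.* Clearly $\bar e\le\alpha$. If $\sqrt v\le\alpha$, then $\bar e=\alpha^2$ and we are done. Otherwise $\bar e=\alpha\sqrt v$, and (12) for the third function gives

$$
v\le\sigma_t^2+(\mu-a_t)^2+\bar e\le\sigma_t^2+2\alpha\sqrt v .
$$

Hence $\sqrt v\le\sigma_t+2\alpha$, and $\bar e\le\alpha\sigma_t+2\alpha^2$. ∎

## VIII. Derivation of the Key Components

### A. Screening statistic and step

The left side of (11) is the exact decrease of $\mathrm{KL}(p\Vert h)$ under a multiplicative step, the quantity analyzed in [1]. Testing it directly would expose the raw query at every update. Definition (6) splits it into pieces in which the raw query carries geometrically small weight.

The step in [1] is $\log(1+\widehat e/v)$ for a measured error $\widehat e$. Ours is its first-order form with $\widehat e=\alpha\sqrt v$, capped at one. No numerical measurement is needed.

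### B. Rate update and cutoff

With $\theta_i=1$, rule (7) would be the classical Doob transform of the jump rates, which preserves $r_i(x,y)r_i(y,x)$. A partial step increases this product by an amount that records the squared charge to the pair. Meanwhile, (9) limits the growth of each exit rate to an additive constant. The product grows exponentially in the charge and at most quadratically in the number of updates, which is why only the logarithm of the cutoff enters Proposition 2.

## IX. Privacy–Utility Trade-off

### A. Sufficient database size

**Theorem 3 (Local sample bound).** *For every profile there is a kernel with which PMW-Local is $(\alpha,\beta)$-Bernstein accurate and $\delta$-private, provided that*

$$
n\ge1600\,J^2\cdot\frac{\Gamma\sqrt{\log(1/\delta)}}{\alpha^2}\,\log\frac{6J(k+2^J)}\beta .
$$

*Proof.* For each $x$, sort the other records by increasing $\varepsilon(x,\cdot)$, breaking ties arbitrarily. If $y$ has rank $i$, put $\pi(x,y)=1/(2i^2)$. The row sums are below one, and $i\le N(x,y)$.

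Fix a protected pair and put $K=\Gamma^2\varepsilon(x,y)^2$. By Definition 2, both $\log N(x,y)+\ell$ and $\log N(y,x)+\ell$ are at most $K$. In particular, $K\ge\max\{1,\ell\}$, and

$$
L(x,y)\le2\log2+2\log N(x,y)+2\log N(y,x)\le4K .
$$

Thus $J(L(x,y)+3J)+\ell\le9J^2K$. The condition of Theorem 1 holds with $\varepsilon_0=\varepsilon(x,y)$ once $n\ge132\lambda J\Gamma\sqrt\ell$, which follows from the hypothesis. Accuracy is Theorem 2. ∎

### B. Necessary database size

The next proof places a known type of hard instance inside one neighborhood. It follows the composition of reconstruction and fingerprinting in [3], with the replication argument of [17] and the fingerprinting identity in the form used in [18]. For ordinary DP, the resulting rate appears in [4].

**Theorem 4 (Lower bound for every profile).** *There are absolute constants $c,C>0$ with the following property. Suppose that a mechanism on $\mathcal X^n$ is $\delta$-private for a profile, where $\delta\le(25n)^{-2}$. Suppose also that, on every database, it answers any fixed $k$ queries within $\alpha\le1/256$ with probability at least $0.99$. If $(x,y)$ is protected and $N=N(x,y)$ satisfies*

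$$
N\ge C(\alpha^{-2}\log k)^3,\qquad k\ge\alpha^{-16}\log^2N,
$$

*then*

$$
n\ge c\,\frac{\sqrt{\log N\cdot\min\{\log N,\ell\}}\ \log k}{\varepsilon(x,y)\,\alpha^2}.
$$

*Proof.* Put $\varepsilon_0=\varepsilon(x,y)$, $d=\lfloor\frac13\log_2N\rfloor$, and $\ell_0=\min\{\ell,d/32\}$. For large $C$ we have $d/32\ge7$, and so $\ell_0>4$.

Consider positive integers $b,m,u$, with $m$ a power of two, such that

$$
b\le\tfrac12\log_2k,\qquad m\le(256\alpha)^{-2},\qquad u\le\sqrt{d/(32\ell_0)}. \tag{13}
$$

Write $G=bm$. Assume for now that $Gu\le n$, and put $\omega=\lfloor n/(Gu)\rfloor$. We claim that

$$
\omega\,\varepsilon_0>\ell_0/4. \tag{14}
$$

*Step 1: sign vectors.* There is a list of at most $m^4$ vectors in $\{\pm1\}^m$ whose uniformly random member $B$ satisfies $\mathbb E|\langle B,\xi\rangle|\ge\|\xi\|_2/\sqrt3$ for all $\xi$. This is trivial for $m=1$. Otherwise, take four-wise independent signs from the polynomials of degree at most three over $\mathbb F_m$. The second moment of $\langle B,\xi\rangle$ is $\|\xi\|_2^2$ and the fourth is at most $3\|\xi\|_2^4$, so Hölder's inequality gives the bound.

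Let $\mathcal A\subseteq\{\pm1\}^G$ consist of all concatenations $(\pm B,\dots,\pm B)$ of $b$ blocks. Choosing the best sign in each block and averaging over $B$ gives

$$
\max_{A\in\mathcal A}\langle A,\xi\rangle\ge\|\xi\|_1/\sqrt{3m}\qquad(\xi\in\mathbb R^G). \tag{15}
$$

*Step 2: the instance.* Since $G2^d\le N^{2/3}\le N-1$, we can identify $[G]\times\{\pm1\}^d$ with a set of records, other than $x$, whose budgets from $x$ are at most $\varepsilon_0$.

Draw independent uniform means $\rho_{ij}\in[-1,1]$ for $i\in[G]$ and $j\in[d]$. In each group $i$, draw $u$ rows $z\in\{\pm1\}^d$ with independent entries of means $\rho_{ij}$. Insert $\omega$ copies of each record $(i,z)$, and fill the remaining positions with $x$. Let $\bar z_j=(\bar z_{ij})_{i\in[G]}$ be the vector of group averages in column $j$.

For each $A\in\mathcal A$ and $j\in[d]$, ask the query equal to $(1+A_iz_j)/2$ on $(i,z)$ and to $1/2$ elsewhere. There are at most $dm^42^b\le k$ queries. The true answer is

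$$
\frac12+\frac{\omega u}{2n}\langle A,\bar z_j\rangle .
$$

As $\omega uG\ge n/2$, accurate answers determine every $\langle A,\bar z_j\rangle$ within $4\alpha G$. Choose $f_j\in[-1,1]^G$ consistent with them to this tolerance, or $f_j=0$ if there is none. When the answers are accurate, (15) gives $\|f_j-\bar z_j\|_1\le8\alpha G\sqrt{3m}\le G/16$. Including the failure event,

$$
\mathbb E\|f_j-\bar z_j\|_1\le G/16+0.02\,G\le G/12. \tag{16}
$$

*Step 3: some row is correlated with the output.* Fix $i,j$ and let $\phi(\rho)=\mathbb E[f_{ij}\mid\rho_{ij}=\rho]$. Differentiating the product law of the $u$ entries gives

$$
\mathbb E\Big[f_{ij}\sum_{z\text{ in group }i}(z_j-\rho)\ \Big|\ \rho_{ij}=\rho\Big]=(1-\rho^2)\phi'(\rho).
$$

After integration by parts, the average of this expression over $\rho$ is

$$
2\,\mathbb E[\rho_{ij}f_{ij}]\ge\tfrac23-2\,\mathbb E|f_{ij}-\bar z_{ij}|.
$$

By (16), the sum over $i$ and $j$ is at least $Gd/2$. Hence one of the $Gu$ rows has a score $Z=\sum_jf_{ij}(z_j-\rho_{ij})$ with $\mathbb EZ\ge d/(2u)$.

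*Step 4: privacy limits the correlation.* Suppose that (14) fails. Replace this row in the database by an independent copy, but keep the original row in the score. Given the means, the output is now independent of that row. By Hoeffding's inequality, the score exceeds $\sqrt{2d\ell_0}$ with probability at most $e^{-\ell_0}$.

The two databases are joined by $2\omega$ protected substitutions through $x$, of total budget at most $\ell_0/2$. Iterating (1) gives

$$
\Pr\big[Z>\sqrt{2d\ell_0}\big]\le e^{-\ell_0/2}+2\omega\sqrt\delta\le\frac3{25u}.
$$

For the last inequality, $\omega u\le n$ bounds the second term by $2/(25u)$. The first term is at most $1/(25u)$, because either $\ell_0=\ell$ and $u\le n$, or $\ell_0=d/32\ge7$ and $u=1$.

Since $Z\le2d$, and $\sqrt{2d\ell_0}\le d/(4u)$ by (13),

$$
\mathbb EZ\le\frac d{4u}+\frac{6d}{25u}<\frac d{2u}.
$$

This contradicts Step 3 and proves (14).

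*Step 5: parameters.* Take $b,m,u$ as large as (13) allows. Suppose that $bmu>n$. Decrementing $b$ or $u$, or halving $m$, reduces the product by a factor of at most two, so some admissible choice has $n/2<bmu\le n$. Then $\omega=1$, and (14) contradicts $\varepsilon_0\le1$.

The maximal choice therefore has $Gu\le n$, and (14) gives $n>Gu\ell_0/(4\varepsilon_0)$. Finally, $G=\Omega(\alpha^{-2}\log k)$ and $u\ell_0=\Omega(\sqrt{d\ell_0})$. ∎

**Corollary 1 (Near-optimality for each profile).** *Let $\beta=0.01$. Suppose that a pair attaining $\Gamma$ satisfies the parameter conditions of Theorem 4 and has $N\ge1/\delta$. Then the necessary and the sufficient database sizes are both within a factor $O(J^3)$ of*

$$
\frac{\Gamma\sqrt{\log(1/\delta)}\,\log k}{\alpha^2}.
$$

*Proof.* Here $\log(N/\delta)\le2\log N$ and $\min\{\log N,\ell\}=\ell$, so Theorem 4 gives the lower bound. In Theorem 3, the last logarithm is $O(J+\log k)$. ∎

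## X. Discussion

### A. Application context

Suppose that the protected pairs are the edges of a graph of maximum degree $\kappa$, each with budget $\varepsilon$. Then

$$
\Gamma=\frac{\sqrt{\log((\kappa+1)/\delta)}}{\varepsilon},
$$

whatever the diameter or expansion of the graph.

For $d$-bit records and $\kappa=\operatorname{poly}(d)$, the factor $\sqrt d$ of PMW falls to $\operatorname{polylog}d$. This covers a change of one attribute, an edit or block move in a string, and any polynomially large family of invertible transformations of a record. Such transformations may alter every field, as a cyclic shift of all dates does.

The kernel in Theorem 3 also has $L(x,y)=O(\log|\mathcal X|)$ for all pairs. The same run therefore keeps the whole-record guarantee of PMW, up to factors of $J$, when $\ell=O(\log|\mathcal X|)$.

### B. Theoretical significance

Any prefix code for describing $y$ given $x$ defines a valid kernel, by Kraft's inequality. The quantity $L(x,y)$ is then a code-based version of the information distance of Bennett et al. [19]. Theorem 1 says that the cost of hiding a change grows as the square root of its description length. Theorem 4 gives the converse: an accurate mechanism can hide only a limited number of alternatives to a record at a given cost.

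### C. Limitations

The guarantees use $\delta>0$. We do not know whether the dependence on $\log\log|\mathcal X|$ is necessary, and we do not claim tightness for small neighborhoods. As with PMW, the running time is exponential in the length of a record. The constants are not optimized, and no experiments are reported.

## XI. Conclusion

The universe entropy in the analysis of PMW can be replaced by a local entropy, just as the query range can be replaced by a local variance. PMW-Local does both by learning a sequence of Markov smoothing operators along with its hypothesis. It answers arbitrary adaptive queries with Bernstein-type error under any privacy profile. Under the conditions of Corollary 1, its sample size is optimal for that profile up to factors polynomial in $\log\log|\mathcal X|$ and $\log(1/\alpha)$.
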